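# The critical dimension of a log-spline prior for the endpoint of a density

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the marginal posterior distribution of the endpoint $\theta$ of a density supported on $[0,\theta]$ with a jump at $\theta$. The shape of the density receives a log-spline prior of order at least two, with $K_n$ equal cells on $[0,\theta]$ and a smooth prior density on bounded coefficients. We assume that the true shape is positive, continuous, of bounded variation and within the coefficient bound, and that $K_n\to\infty$ no faster than a power of $n$ below one.

We prove that the Bernstein–von Mises theorem with exponential limit holds **if and only if $K_n=o(n^{2/3})$**. When $K_n/n^{2/3}$ has a positive finite limit, the local exponential rate acquires a Gaussian error with explicit variance, and the contraction rate changes from $n^{-1}$ to exactly $n^{-2/3}$. When $K_n/n^{2/3}\to\infty$, the rescaled log marginal likelihood converges to an explicit Gaussian process, and the coverage of equal-tailed credible intervals tends to zero. The cause is that the knots move with $\theta$. If they are instead fixed using the sample maximum, the exponential limit holds over the whole range of $K_n$ considered.

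## Lay Summary

To estimate the largest possible value of a variable, one often fits a flexible curve to the data at the same time. We determine how many pieces such a curve can have before it spoils the Bayesian estimate of the endpoint. We also describe a simple way of placing the pieces that avoids the problem.

# 1 Introduction

## 1.1 Overview

The location of a jump at the end of the support of a density can be estimated at rate $1/n$, and the limit of its posterior distribution is typically exponential. Van Der Molen Moris [21] proved such a Bernstein–von Mises (BvM) theorem when the density is unknown and has a log-spline prior of growing dimension. His theorem takes dimension $n^{1/(2\beta+1)}$ with smoothness $\beta>5/2$, so the dimension stays below $n^{1/6}$. The likelihood expansion behind it stops at $n^{1/3}$, which he notes is the critical dimension familiar from regular models.

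We ask how many spline coefficients the endpoint can actually tolerate, and what happens beyond that number. For the model of Section 1.3 the answer is $n^{2/3}$ (Theorem 1). Theorems 2 and 3 describe the posterior at and above this dimension, and Theorem 4 gives a remedy.

The exponent has an informal explanation. With $K$ cells, the spline fits noise and gains about $\frac12\chi^2_K$ in log-likelihood. This gain depends on where the knots lie relative to the data. Moving $\theta$ by $1/K$ moves the knots by up to one cell, which changes the gain by a random amount of order $\sqrt K$. The same move costs order $n/K$, because it adds an empty interval to the support. The two effects balance when $K^{3/2}\asymp n$.

The proof does not expand the likelihood uniformly in the nuisance parameter, as [21] does. We work with the derivative in $\theta$ of the log marginal likelihood. Its mean is found by integrating by parts in one observation at a time, and its fluctuation is reduced to a degenerate $U$-statistic.

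The model is defined at the end of this section. Section 2 states the results, Section 3 contains the proofs, and Section 4 discusses what remains open.

## 1.2 Literature Review

The parametric theory of densities with jumps is due to Ibragimov and Has'minskii [11]. Ghosal and Samanta [9] added a regular nuisance parameter of fixed dimension. Kleijn and Knapik [13] proved a semiparametric exponential BvM theorem and applied it to shift and scale models whose densities have uniformly bounded logarithmic derivatives. Reiss and Schmidt-Hieber [17] obtained limit shapes in growing dimension for the support boundary of a Poisson process. The closest work is Chapter 2 of [21]. We know of no earlier necessary condition on the dimension of a log-spline prior in this problem.

In regular models of dimension $d$, Ghosal [8] proved asymptotic normality of the posterior under a condition of the type $d^3\ll n$. Panov and Spokoiny [15] showed that $n^{1/3}$ is critical for marginal posteriors in general. Katsevich [12] reached $d^2\ll n$, up to model-dependent factors, for generalised linear and multinomial models. Gaussian linear regression allows $d\ll n$ [2]. Castillo [5] showed how a prior on the nuisance parameter can bias a marginal posterior. The exponent $2/3$ also occurs, as a sufficient condition, in Portnoy's approximation of likelihood ratio statistics for regular exponential families [16].

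Several tools in our proofs are borrowed. The normalising constant is removed as in Silverman [18]. Replacing a posterior by a globally log-concave surrogate is an idea used by Nickl and Wang [14]. Our sup-norm estimate uses exponential weights in the manner of Combes and Thomas [6]; see Demko [7] for the related locality of spline projections. The covariance calculation is an elementary case of the theory of locally Toeplitz matrices [20].

## 1.3 Model of interest

### 1.3.1 Likelihood

We observe $X=(X_1,\dots,X_n)$, i.i.d. with density $\theta_0^{-1}f_0(x/\theta_0)$, where $f_0$ is a density on $[0,1]$.

Fix $q\ge2$ and let $K=K_n$ and $J=K+q-1$. Let $B=(B_1,\dots,B_J)^\top$ be the B-splines of order $q$ on $[0,1]$, with simple interior knots $j/K$ and boundary knots of multiplicity $q$. The log-spline model [19] is
$$
X_i\mid\theta,\eta\ \overset{i.i.d.}\sim\ \theta^{-1}f_\eta(x/\theta)\,\mathbb 1(0\le x\le\theta),\qquad f_\eta=\frac{e^{g_\eta}}{\int_0^1e^{g_\eta}},\qquad g_\eta=\eta^\top B. \tag{1.1}
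$$

This is the scale form of the endpoint problem, considered in [13, Section 2.2] and [21, Section 3.2.3]. A lower endpoint is treated by keeping the observations below a fixed level and subtracting them from that level. Chapter 2 of [21] uses instead a shift model on a slowly growing window, and allows rougher prior densities. Our results therefore concern the same sieve on a fixed window, and do not formally contain his theorem.

### 1.3.2 Prior

The parameters $\theta$ and $\eta$ are independent under the prior. As in [21], the coefficients lie in
$$\mathcal H_n=\{\eta\in[-M,M]^J:\textstyle\sum_j\eta_j=0\}.$$

**Assumption 1.**

1. The density $f_0$ is continuous, strictly positive and of bounded variation on $[0,1]$. The constant $M$ is fixed, with $M>\log(\max f_0/\min f_0)$.
2. $K_n\to\infty$ and $\limsup_n\log K_n/\log n<1$.
3. The prior density of $\eta$ on $\mathcal H_n$ is proportional to $e^{-V_n}$, where $V_n\in C^2(\mathbb R^J)$. The entries of $\nabla V_n$ and the operator norm of $\nabla^2V_n$ are bounded uniformly in $\eta$ and $n$.
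4. The prior density $\pi$ of $\theta$ is bounded, and is continuous and positive at $\theta_0$.

Examples for condition 3 are the uniform prior on $\mathcal H_n$, and i.i.d. Gaussian coefficients conditioned to lie in $\mathcal H_n$ (modify $V_n$ outside the cube).

### 1.3.3 Objective of the study

Put
$$
h=n\log(\theta/X_{(n)}),\qquad\gamma_0=f_0(1),\qquad\lambda_n=K_n^{3/2}/n .
$$
Let $\Pi_n$ be the posterior distribution of $h$, and $\pi_n$ its density. Write $\mathcal E(\gamma_0)$ for the exponential distribution with rate $\gamma_0$. We want to know when
$$
\|\Pi_n-\mathcal E(\gamma_0)\|_{TV}\to0\quad\text{in probability}. \tag{1.2}
$$
Equivalently, the posterior of $n(\theta-X_{(n)})$ approaches $\mathcal E(\gamma_0/\theta_0)$. Since $n\log(\theta_0/X_{(n)})$ converges in law to $\mathcal E(\gamma_0)$, statement (1.2) gives credible intervals based on posterior quantiles their nominal asymptotic coverage.

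# 2 Critical Dimension for a Log-Spline Prior

## 2.1 The Bernstein–von Mises theorem and its failure

**Theorem 1.** *Under Assumption 1, the limit (1.2) holds if and only if $K_n=o(n^{2/3})$.*

For the usual choice $K_n\asymp n^{1/(2\beta+1)}$, the condition is $\beta>1/4$. No undersmoothing is needed, since $K_n$ may grow arbitrarily slowly.

To describe the other regimes, define for $\omega\in(0,2\pi)$ and $k\in\mathbb Z$
$$
w_k(\omega)=\frac{(\omega+2\pi k)^{-2q}}{\sum_{l\in\mathbb Z}(\omega+2\pi l)^{-2q}},\qquad
R(t)=\frac1{4\pi}\int_0^1\!\!\int_0^{2\pi}\Big|\sum_kw_k(\omega)e^{2\pi iktx}\Big|^2d\omega\,dx . \tag{2.1}
$$
Let $W$ be the continuous, centred, stationary Gaussian process with covariance function $R$. Because $q\ge2$, the function $R$ is twice continuously differentiable, and
$$
\sigma_q^2:=-R''(0)=\frac{2\pi}3\int_0^{2\pi}\Big\{\sum_kk^2w_k-\Big(\sum_kkw_k\Big)^2\Big\}d\omega\in(0,\infty).
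$$
Neither $W$ nor $\sigma_q$ depends on $f_0$ or on the prior densities. For linear splines, summing the series gives
$$\sigma_2^2=\frac1{2\pi}\int_0^{2\pi}\Big(\frac{1-\cos\omega}{2+\cos\omega}\Big)^2d\omega=1.$$

**Theorem 2 (at the critical dimension).** *Let Assumption 1 hold and $\lambda_n\to\lambda\in(0,\infty)$. There are random variables $\Gamma_n$, converging in law to $N(\gamma_0,\lambda^2\sigma_q^2)$, such that the following hold in probability for every $\bar h<\infty$ and every positive sequence $\rho_n\to0$:*

*(a)* $\ \sup_{0\le h\le\bar h}\big|\log\{\pi_n(h)/\pi_n(0)\}+\Gamma_nh\big|\to0$;

*(b)* $\ \Pi\big(|\theta-\theta_0|>n^{-2/3}/\rho_n\mid X\big)\to0$;

*(c)* $\ \mathbb 1(\Gamma_n<0)\,\Pi\big(|\theta-\theta_0|\le\rho_nn^{-2/3}\mid X\big)\to0$.

The event $\{\Gamma_n<0\}$ has positive limiting probability, so $n^{-2/3}$ is the exact contraction rate. On that event the posterior mass of $[X_{(n)},\theta_0]$ vanishes. An equal-tailed credible interval of any fixed level therefore has limiting coverage at most $P\{N(0,1)\le\gamma_0/(\lambda\sigma_q)\}$.

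Let $L(s)$ be the marginal likelihood, with $\eta$ integrated out, at $\theta=X_{(n)}e^s$.

**Theorem 3 (above the critical dimension).** *Let Assumption 1 hold and $\lambda_n\to\infty$. For every $\bar t<\infty$,*
$$
K_n^{-1/2}\log\frac{L(t/K_n)}{L(0)}\ \Rightarrow\ W(t)-W(0)\quad\text{in }C[0,\bar t],
$$
*and $\Pi(|\theta-\theta_0|\le\bar t/K_n\mid X)\to0$ in probability. In particular, the coverage of equal-tailed credible intervals of any fixed level tends to zero.*

The last theorem keeps the dimension and the priors, but stops the knots from moving.

**Theorem 4 (fixed knots).** *Let Assumption 1 hold. For $\theta\ge X_{(n)}$, replace the density in (1.1) by the density on $[0,\theta]$ proportional to $\exp g_\eta(\min\{x/X_{(n)},1\})$. The resulting empirical Bayes posterior satisfies (1.2), with no further condition on $K_n$.*

The theorems are proved in Section 3.1 from the results stated in the rest of this section.

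## 2.2 Setup and Notation

Assumption 1 holds throughout, and all statements are for large $n$. The positive constants $c,C$ do not depend on $n$ or $s$. Put
$$
m=n/K,\qquad\varepsilon=(\log n/m)^{1/2},\qquad\delta_n=m^{-1/2}\log n .
$$
By Assumption 1, $\delta_n\log n\to0$.

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the $L^2[0,1]$ norm of a function, and $\|Z\|_2=(EZ^2)^{1/2}$. Derivatives in $s$ are right derivatives.

**Splines.** The $B_j$ are continuous, nonnegative and sum to one. Each is supported on at most $q$ adjacent cells. Inside the cells, $|B'|\le CK$ and $|B''|\le CK^2$. Write $j\sim I$ if $B_j$ does not vanish on the cell $I$. Local stability and the derivative formula for B-splines [1] give
$$
\int_Ig_v^2\asymp\frac1K\sum_{j\sim I}v_j^2,\qquad\|g_v'\|^2\le CK\sum_j(v_{j+1}-v_j)^2,\qquad\Big|\int_0^1B\varphi\Big|^2\le\frac{C\|\varphi\|^2}K. \tag{2.2}
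$$
The third bound follows from the first by duality.

**Conditioning on the maximum.** The sequence $n(\theta_0-X_{(n)})$ is tight. It therefore suffices to prove the theorems conditionally on $X_{(n)}=x_n$, for an arbitrary sequence with $n(\theta_0-x_n)$ positive and bounded. From now on $P$ and $E$ are conditional in this sense.

After relabelling, the ratios $Y_i=X_i/x_n$ consist of $Y_n=1$ and i.i.d. variables $Y_1,\dots,Y_{n-1}$ with density $p(y)\propto f_0(x_ny/\theta_0)$ on $[0,1]$. This density is continuous, has variation bounded uniformly in $n$, and tends uniformly to $f_0$.

For $s=h/n\ge0$,
$$
L(s)\propto e^{-ns}\int_{\mathcal H_n}\prod_{i=1}^nf_\eta(e^{-s}Y_i)\,e^{-V_n(\eta)}d\eta .
$$
The prior density of $s$ is $\varpi(s)=x_ne^s\pi(x_ne^s)$. It is bounded on bounded sets, and tends to $\theta_0\pi(\theta_0)>0$ uniformly on shrinking neighbourhoods of zero.

Put $S=4M+1$. Since $|\log f_\eta|\le2M$ on $\mathcal H_n$, comparison with the interval $[0,1/n]$ gives
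$$
\Pi(s>S\mid X)\le Cne^{-n}. \tag{2.3}
$$
We may thus take $s\in[0,S]$.

**A log-concave surrogate.** Fix $M'\ge2M+1$ such that $e^{-M'}\le p\le e^{M'-S}$. Define $\psi$ by
$$\psi(0)=\psi'(0)=1,\qquad\psi''(u)=\exp\max\{-M',\min(u,M')\}.$$
Then $\psi=\exp$ on $[-M',M']$ and $\min\psi=e^{-M'}/2$. The function $\psi''$ is Lipschitz and bounded away from $0$ and $\infty$.

Let $\eta^\circ$ be $\eta$ minus the average of its coordinates. Put $V(\eta)=V_n(\eta^\circ)$, which satisfies bounds of the same form as $V_n$. For $T\in\mathbb R^J$ define
$$
U(\eta)=n\int_0^1\psi(g_\eta),\qquad\mathcal U_T(\eta)=U(\eta)+V(\eta)-\eta\cdot T,\qquad\Phi(T)=\log\int_{\mathbb R^J}e^{-\mathcal U_T(\eta)}d\eta .
$$
Let $\mu_T$ be the probability measure with density proportional to $e^{-\mathcal U_T}$, and write $\langle\cdot\rangle$ for its expectation. Its mean is $\nabla\Phi(T)$ and its covariance matrix is $\nabla^2\Phi(T)$.

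By (2.2), the eigenvalues of $\nabla^2U$ and $\nabla^2\mathcal U_T$ lie in $[cm,Cm]$ everywhere. The Brascamp–Lieb inequality [4] states that $\operatorname{Var}_{\mu_T}F\le\langle\nabla F^\top(\nabla^2\mathcal U_T)^{-1}\nabla F\rangle$. Hence, for all $T$,
$$
\operatorname{Var}_{\mu_T}F\le\frac Cm\langle|\nabla F|^2\rangle,\qquad\|\nabla^2\Phi(T)\|\le\frac Cm. \tag{2.4}
$$

The surrogate log marginal likelihood is
$$
\ell(s)=-ns+\Phi(T(s)),\qquad T(s)=\sum_{i=1}^nb_i(s),\qquad b_i(s)=B(e^{-s}Y_i).
$$
Let $p_s(y)=e^sp(e^sy)\mathbb 1(y\le e^{-s})$ be the density of $e^{-s}Y_1$, and let $\tau_s=n\int Bp_s$. The population version of $\ell/n$ is
$$
\Lambda(s)=-s+n^{-1}\max_\eta\{\eta\cdot\tau_s-U(\eta)\}.
$$
The maximiser $\eta^s$ solves $\nabla U(\eta^s)=\tau_s$. We put $A_s=\nabla^2U(\eta^s)$.

## 2.3 Concentration of the nuisance parameter

The first lemma is deterministic. It requires no relation between $K^2$ and $n$.

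**Lemma 1.** *Let $T,\zeta\in\mathbb R^J$, $\xi=T-\nabla U(\zeta)$ and $A=\nabla^2U(\zeta)$. Then*

*(a)* $\ |\nabla\Phi(T)-\zeta|_\infty\le C(m^{-1/2}+|\xi|_\infty/m)$.

*If moreover $|\xi|_\infty\le C_1m\varepsilon$, then, with $C$ depending on $C_1$,*

*(b)* $\ \langle|\eta-\zeta|_\infty^2\rangle\le C\varepsilon^2$;

*(c)* $\ |\nabla\Phi(T)-\zeta-A^{-1}\xi|^2\le CK\varepsilon^4$;

*(d) for every $v\in\mathbb R^J$,*
$$
\int_0^1\Big[v\cdot\big\{\nabla\Phi(T+B(y))-\nabla\Phi(T)-A^{-1}B(y)\big\}\Big]^2dy\le\frac{C\varepsilon^2|v|^2}{m^2K}.
$$

Fix points $y_1\le\dots\le y_J$ with $y_j$ in the support of $B_j$.

**Lemma 2.** *Uniformly in $s\in[0,S]$:*

*(a)* $\ |\eta^s|_\infty\le C$, $\ \|g_{\eta^s}'\|^2\le CK$, *and* $\|g_{\eta^s}(e^{-s}\cdot)-s-\log p\|^2\le C/K$;

*(b)* $\ \max_j|\eta^0_j-\log f_0(y_j)|\to0$, $\ \|g_{\eta^0}-\log f_0\|_\infty\to0$, *and* $|\eta^s-\eta^0|\le CKs$;

*(c)* $\ |\Lambda'(s)|\le C$, $\ |\Lambda'(s)+\gamma_0|\le CKs+o(1)$, *and* $\Lambda(s)-\Lambda(0)\le-cs$.

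The next lemma links the surrogate to the actual posterior.

**Lemma 3.** *Let $\mathcal C=\{\eta:\eta^\circ\in\mathcal H_n,\ |\log\int e^{g_\eta}|\le1\}$. As a function of $s$,*
$$L(s)\propto e^{\ell(s)}\mu_{T(s)}(\mathcal C).$$
*For some $C_0$, the event $\Omega_n=\{\sup_{s\le S}|T(s)-\tau_s|_\infty\le C_0m\varepsilon\}$ has probability at least $1-n^{-20}$. On $\Omega_n$:*

*(a) for a constant $t_0\in(0,1]$, we have $\mu_{T(s)}(\mathcal C)\ge1-C\varepsilon^2$ whenever $Ks\le t_0$;*

*(b) for every $\bar t$ there is $C_{\bar t}$ such that $\mu_{T(s)}(\mathcal C)\ge\exp(-C_{\bar t}\,m)$ whenever $Ks\le\bar t$.*

## 2.4 Limiting marginal likelihood process

A dot denotes the derivative in $s$. For $i<n$ let $\beta_i=b_i-Eb_i$. With sums over distinct $i,l\le n-1$, define
$$
G(s)=\sum_{i\ne l}\beta_i(s)^\top A_s^{-1}\dot\beta_l(s),\qquad Q(s)=\frac12\sum_{i\ne l}\beta_i(s)^\top A_0^{-1}\beta_l(s).
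$$
Thus $Q'(s)$ is $G(s)$ with $A_0$ in place of $A_s$. Put
$$
Z_n=K^{-3/2}G(0),\qquad\Gamma_n=\gamma_0-\lambda_nZ_n .
$$

**Proposition 1.** *Uniformly in $s\in[0,S]$:*

*(a)* $\ |E\ell'(s)-n\Lambda'(s)|\le Cn\varepsilon$;

*(b)* $\ \operatorname{Var}\{\ell'(s)-G(s)\}\le C(nK+K^3\delta_n^2)$;

*(c)* $\ \operatorname{Var}\{\ell(s)-\ell(0)\}\le C(K+m)$.

*In particular,*
$$
\|\ell'(s)-n\Lambda'(s)-G(s)\|_2\le Cn(1+\lambda_n)\delta_n. \tag{2.5}
$$

**Proposition 2.** *(a) Uniformly in $s\in[0,S]$,*
$$\|G(s)\|_2+\|Q'(s)\|_2\le CK^{3/2},\qquad\|G(s)-Q'(s)\|_2\le CK^2s.$$
*If $Ks\le1$, then $\|Q'(s)-G(0)\|_2+\|G(s)-G(0)\|_2\le CK^{3/2}(Ks)^{1/2}$.*

*(b) For every $\bar t$, we have $K^{-1/2}Q(\cdot/K)\Rightarrow W$ in $C[0,\bar t]$. Also $Z_n\Rightarrow N(0,\sigma_q^2)$.*

These two results give bounds that hold simultaneously in $s$.

**Proposition 3.** *Suppose that $\lambda_n$ is bounded.*

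*(a) Uniformly in $t\in(0,1]$, the variable*
$$
\Delta_n(t)=\sup_{0\le h\le tm}\frac{|\ell(h/n)-\ell(0)+\Gamma_nh|}{1+h}
$$
*satisfies $E\Delta_n(t)\le C\sqrt t+o(1)$.*

*(b) There is $c_0>0$ such that, for every $t>0$,*
$$
P\big\{\ell(h/n)-\ell(0)>-c_0h\text{ for some }h\in[tm,nS]\big\}\le C(\lambda_n^2+m^{-1})(t^{-1}+t^{-2}).
$$

# 3 Proofs

## 3.1 Main theorems

By Lemma 3, on $[0,nS]$ the density $\pi_n$ is proportional to
$$
\tilde\pi_n(h)=\frac{\varpi(h/n)}{\varpi(0)}\,e^{\ell(h/n)-\ell(0)}\,\mu_{T(h/n)}(\mathcal C)\ \le\ Ce^{\ell(h/n)-\ell(0)} .
$$
Suppose that $\lambda_n$ is bounded. Lemma 3(a) and Proposition 3(a) with $t=\bar h/m$ then give
$$
\sup_{h\le\bar h}|\log\tilde\pi_n(h)+\Gamma_nh|\to0\quad\text{in probability}. \tag{3.1}
$$

*Proof of Theorem 1.* Let $\lambda_n\to0$, so that $\Gamma_n\to\gamma_0$ in probability. Given $\epsilon>0$, choose $t$ such that $P\{\Delta_n(t)>\gamma_0/4\}\le\epsilon$ for large $n$. This controls $h\le tm$, and Proposition 3(b) controls $h\ge tm$. With probability at least $1-\epsilon-o(1)$, therefore,
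$$\tilde\pi_n(h)\le Ce^{-ch}\quad\text{for all }h\le nS.$$
Together with (3.1), this shows that $\int_0^{nS}|\tilde\pi_n(h)-e^{-\gamma_0h}|\,dh\to0$ in probability. By (2.3), the limit (1.2) follows.

If $\lambda_n\not\to0$, pass to a subsequence along which it has a limit in $(0,\infty]$. The proofs of Theorems 2 and 3 apply along subsequences. They show that, with probability bounded away from zero, $\Pi_n([0,1])$ is arbitrarily small. This contradicts (1.2). ∎

*Proof of Theorem 2.* The limit law of $\Gamma_n$ comes from Proposition 2(b), and part (a) follows from (3.1).

For (b), by (3.1) the integral $\int_0^1\tilde\pi_n$ is bounded away from zero in probability. For $t\ge1$, Proposition 3(b) gives $\int_{tm}^{nS}\tilde\pi_n\le Ce^{-c_0tm}$ with probability at least $1-C/t$. For fixed $t$, the inequality $h\le tm$ implies $|\theta-\theta_0|=O(1/K)=O(n^{-2/3})$. Use (2.3) and let $t\to\infty$.

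For (c), fix $\epsilon>0$. Choose first $a>0$ and then $t\le t_0$ so that, for large $n$,
$$P(-3a<\Gamma_n<0)\le\epsilon,\qquad P\{\Delta_n(t)>a\}\le\epsilon.$$
Work on $\Omega_n\cap\{\Gamma_n\le-3a,\ \Delta_n(t)\le a\}$, and put $\nu=|\Gamma_n|-a\ge2a$. Then $|\Gamma_n|+a\le2\nu$, so Lemma 3(a) gives
$$
ce^{\nu h}\le\tilde\pi_n(h)\le Ce^{2\nu h},\qquad0\le h\le tm .
$$
Comparing the intervals $[0,tm/4]$ and $[3tm/4,tm]$, we obtain
$$\Pi_n([0,tm/4])\le Ce^{-\nu tm/4}\le Ce^{-atm/2}\to0.$$
For large $n$, $|\theta-\theta_0|\le\rho_nn^{-2/3}$ implies $h\le tm/4$. Since $\epsilon$ is arbitrary, (c) follows. ∎

*Proof of Theorem 3.* By (2.5), Lemma 2(c) and Proposition 2(a),
$$
\sup_{s\le\bar t/K}\|\ell'(s)-Q'(s)\|_2\le C\{n+n(1+\lambda_n)\delta_n+K\bar t\}=o(K^{3/2}).
$$
Integrating over $[0,\bar t/K]$ shows that $\ell(s)-\ell(0)=Q(s)-Q(0)+o_P(\sqrt K)$ uniformly on this interval. By Lemma 3(b), $\log\mu_{T(s)}(\mathcal C)=O_P(m)$ uniformly on the same interval, and $m=\sqrt K/\lambda_n=o(\sqrt K)$. Proposition 2(b) now gives the first assertion.

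The integrand in (2.1) is $1$-periodic in $tx$. Hence $R(k)=R(1)<R(0)$ for every nonzero integer $k$. So $(W(k))_{k\ge0}$ has the law of a common Gaussian variable plus a nondegenerate i.i.d. Gaussian sequence. In particular, $\sup_{t\ge0}W(t)=\infty$ almost surely.

For $0<t_1<t_2$, the probability $\Pi(Ks\le t_1\mid X)$ is at most a constant times
$$\int_0^{t_1}L(t/K)\,dt\Big/\int_0^{t_2}L(t/K)\,dt.$$
If $u_n\to u$ in $C[0,t_j]$, then $K^{-1/2}\log\int_0^{t_j}e^{\sqrt Ku_n}\to\max u$. By the extended continuous mapping theorem, $K^{-1/2}$ times the logarithm of the ratio converges in law to $\max_{[0,t_1]}W-\max_{[0,t_2]}W$. This limit is below $-1$ with probability tending to one as $t_2\to\infty$.

Thus $\Pi(Ks\le t_1\mid X)\to0$ in probability for every $t_1$. Since $\theta_0-x_n=O(1/n)$, the second assertion follows. In particular $\Pi(\theta\le\theta_0\mid X)\to0$, so every fixed posterior quantile exceeds $\theta_0$ with probability tending to one. ∎

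*Proof of Theorem 4.* The modified density at $X_i$ is $x_n^{-1}f_\eta(Y_i)\{1+(e^s-1)f_\eta(1)\}^{-1}$. Its marginal likelihood $\tilde L$ therefore satisfies
$$
\frac{\tilde L(s)}{\tilde L(0)}=\int\{1+(e^s-1)f_\eta(1)\}^{-n}\,\mu_{T(0)}(d\eta\mid\mathcal C).
$$
Here we used $f_\eta=f_{\eta^\circ}$ and the factorisation in the proof of Lemma 3, which identifies the law of $\eta^\circ$ under $\mu_{T(0)}(\cdot\mid\mathcal C)$ with the posterior at $s=0$.

On $\Omega_n$, Lemmas 1(b), 2(b) and 3(a) show that $f_\eta(1)\to\gamma_0$ in probability under this measure. Hence $\tilde L(h/n)/\tilde L(0)\to e^{-\gamma_0h}$ uniformly on compact sets. Since $f_\eta(1)\ge e^{-2M}$ on $\mathcal C$, the ratio is at most $e^{-c\min(h,nS)}$. The range $s>S$ thus has posterior mass $O(ne^{-cn})$, and dominated convergence on $[0,nS]$ gives (1.2). ∎

## 3.2 Limiting marginal likelihood process

For continuous $u$ on $[0,1]$, put
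$$\mathcal Du=\int_0^1u(x)\,d(xp(x))-p(1)u(1).$$
Integration by parts gives, for Lipschitz $\varphi$,
$$
E\frac d{ds}\varphi(e^{-s}Y_1)=\mathcal D[\varphi(e^{-s}\cdot)],\qquad|\mathcal Du|\le C\|u\|_\infty,\qquad\mathcal D(\log p)=-\int_0^1x\,dp(x)=1-p(1). \tag{3.2}
$$
The densities $p_s$ are bounded. So (2.2) and (3.2) give, for $i<n$ and $v\in\mathbb R^J$,
$$
E(v\cdot b_i)^2\le\frac{C|v|^2}K,\qquad E(v\cdot\dot b_i)^2\le C\|g_v'\|^2\le CK|v|^2,\qquad|E\dot b_i|\le C. \tag{3.3}
$$
Also $|b_i|\le1$ and $|\dot b_i|\le CK$ for all $i\le n$.

*Proof of Proposition 1.* Fix $s$ and $i<n$. Write $A=A_s$, $T_{-i}=T-b_i$ and $\xi_i=\sum_{l<n,\,l\ne i}\beta_l$.

Lemma 1 applies to $T_{-i}$, with $\zeta=\eta^s$, on the event $\{|T_{-i}-\tau_s|_\infty\le2C_0m\varepsilon\}$. This event does not depend on $Y_i$ and contains $\Omega_n$. By Lemma 1(a) with $\zeta=0$, we always have $|\nabla\Phi(T)|_\infty+|\nabla\Phi(T_{-i})|_\infty\le CK$. All the variables below are therefore $O(n^3)$. The complement of the event contributes $O(n^{-14})$ to their first two moments, and we ignore it.

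Since $|T_{-i}-\tau_s-\xi_i|\le3$, Lemma 1(c) gives
$$
\nabla\Phi(T_{-i})=\eta^s+A^{-1}\xi_i+r_i,\qquad|r_i|^2\le CK\varepsilon^4, \tag{3.4}
$$
where $r_i$ does not depend on $Y_i$. By (2.4), uniformly in $y$,
$$
u_i^s(y):=\Phi(T_{-i}+B(y))-\Phi(T_{-i})=B(y)\cdot\nabla\Phi(T_{-i})+O(1/m). \tag{3.5}
$$

(a) We have $\ell'(s)=-n+\sum_{i\le n}\nabla\Phi(T)\cdot\dot b_i$. For $i<n$, by (3.2), the conditional mean of the $i$th term given the other observations is $\mathcal D[u_i^s(e^{-s}\cdot)]$. By (3.5) and Lemma 1(a), $\|u_i^s-g_{\eta^s}\|_\infty\le C\varepsilon$.

Differentiating the maximum that defines $\Lambda$ gives
$$
\Lambda'(s)=-1+n^{-1}\eta^s\cdot\dot\tau_s=-1+\mathcal D[g_{\eta^s}(e^{-s}\cdot)]. \tag{3.6}
$$
Each of the first $n-1$ terms thus has mean $1+\Lambda'(s)+O(\varepsilon)$. The last term has mean $O(K)$ by Lemmas 1(a) and 2(a), and $K\le n\varepsilon$. This proves (a).

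(b) We use the Efron–Stein inequality [3, Theorem 3.1]: for a function $F$ of independent variables, $\operatorname{Var}F\le\sum_iE(F-F_i)^2$ whenever $F_i$ does not depend on the $i$th variable.

Take $F=\nabla\Phi(T)\cdot\dot T-G(s)$, and let $F_i$ be the same expression with observation $i$ deleted. Put $d_i=\nabla\Phi(T)-\nabla\Phi(T_{-i})$, so that $|d_i|\le C/m$. Then
$$
F-F_i=\nabla\Phi(T_{-i})\cdot\dot b_i+d_i\cdot\dot b_i+d_i\cdot\dot T_{-i}-\xi_i^\top A^{-1}\dot\beta_i-\beta_i^\top A^{-1}\dot\xi_i .
$$
Substituting (3.4) and $\dot T_{-i}=\dot\xi_i+E\dot T_{-i}$ writes this as the sum of the seven terms in the table. To bound them, note from (3.3) that
$$
\|\operatorname{Cov}\xi_i\|\le Cm,\qquad\|\operatorname{Cov}\dot\xi_i\|\le CnK,\qquad|E\dot T_{-i}|\le Cn,\qquad E|\dot T_{-i}|^2\le C(n^2+nK^2).
$$

| Term | Order of second moment, at most | Reason |
|---|---|---|
| $\eta^s\cdot\dot b_i$ | $K$ | (3.3), Lemma 2(a) |
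| $r_i\cdot\dot b_i$ | $K^2\varepsilon^4$ | (3.3), (3.4) |
| $\xi_i^\top A^{-1}E\dot b_i$ | $1/m$ | covariance of $\xi_i$ |
| $d_i\cdot\dot b_i$ | $K^2/m^2$ | deterministic bounds |
| $(d_i-A^{-1}b_i)\cdot\dot T_{-i}$ | $\varepsilon^2(K+K^2/m)$ | Lemma 1(d), given the other observations |
| $b_i^\top A^{-1}E\dot T_{-i}$ | $K$ | (3.3) |
| $(Eb_i)^\top A^{-1}\dot\xi_i$ | $K/m$ | covariance of $\dot\xi_i$ |

Since $1/m\le\varepsilon^2$, the total is $O(K+K^2\varepsilon^4)$. Summing over $i$ proves (b), because $nK^2\varepsilon^4=K^3\delta_n^2$.

(c) Take $F=\Phi(T(s))-\Phi(T(0))$ and $F_i=\Phi(T_{-i}(s))-\Phi(T_{-i}(0))+s$. Then
$$F-F_i=u_i^s(e^{-s}Y_i)-s-u_i^0(Y_i).$$
By (3.4), $E|\nabla\Phi(T_{-i})-\eta^s|^2\le C(n/m^2+K\varepsilon^4)\le CK/m$. By (3.5) and (3.3), replacing $u_i^s$ and $u_i^0$ by $g_{\eta^s}$ and $g_{\eta^0}$ therefore makes an error with second moment $O(1/m)$. What remains has second moment $O(1/K)$ by Lemma 2(a). The Efron–Stein inequality gives (c). ∎

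*Proof of Proposition 2.* (a) Let $(\alpha_i,\tilde\alpha_i)_{i<n}$ be i.i.d. pairs of centred vectors with covariance matrices $\Sigma$ and $\tilde\Sigma$, and let $N$ be a matrix. In the square of $\sum_{i\ne l}\alpha_i^\top N\tilde\alpha_l$, only terms with the same pair of indices have nonzero mean. Hence
$$
E\Big(\sum_{i\ne l}\alpha_i^\top N\tilde\alpha_l\Big)^2\le2n^2\operatorname{tr}(N^\top\Sigma N\tilde\Sigma). \tag{3.7}
$$
For the pair $(\beta_i,\dot\beta_i)$ we have $\|\Sigma\|\le C/K$ and $\|\tilde\Sigma\|\le CK$. The right side is then at most $Cn^2\|N\|_{HS}^2$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Since $\|A_s^{-1}\|_{HS}^2\le CK/m^2$, the first bound follows.

The matrices $A_s$ are banded and $\psi''$ is Lipschitz. So $\|A_s-A_0\|_{HS}\le Cm|\eta^s-\eta^0|\le CmKs$. This gives $\|A_s^{-1}-A_0^{-1}\|_{HS}\le CKs/m$, and the second bound follows.

Now let $Ks\le1$. We have $|b_i(s)-b_i(0)|\le CKs$. Also $|\dot b_i(s)-\dot b_i(0)|\le CK^2s$ unless a knot lies between $e^{-s}Y_i$ and $Y_i$, which has probability at most $CKs$. Thus $E|\dot b_i(s)-\dot b_i(0)|^2\le CK^2(Ks)$. Write
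$$
Q'(s)-G(0)=\sum_{i\ne l}\{\beta_i(s)-\beta_i(0)\}^\top A_0^{-1}\dot\beta_l(s)+\sum_{i\ne l}\beta_i(0)^\top A_0^{-1}\{\dot\beta_l(s)-\dot\beta_l(0)\}.
$$
Apply (3.7) to each sum, using the trace for the covariance of the difference and operator norms for the other factors. The second moments are at most $CK^3(Ks)^2$ and $CK^3(Ks)$. Together with the bound on $G(s)-Q'(s)$, this proves (a).

(b) *Covariance.* Let $s=t/K$ and $s'=t'/K$ with $t,t'$ fixed. Put
$$\mathsf A=A_0/m,\qquad\mathsf M=K\,E\,b_1(s)b_1(s')^\top.$$
The matrices $\mathsf A$, $\mathsf A^{-1}$ and $\mathsf M$ have bounded norms. The matrix $K\,E\beta_1(s)\beta_1(s')^\top$ differs from $\mathsf M$ by a matrix of rank one and bounded norm. Therefore
$$
K^{-1}\operatorname{Cov}\{Q(s),Q(s')\}=\frac1{2K}\operatorname{tr}(\mathsf A^{-1}\mathsf M\mathsf A^{-1}\mathsf M^\top)+o(1).
$$

Away from the ends, $B_j(y)=N_q(Ky-j+q)$, where $N_q$ is the cardinal B-spline. Let $\chi(z)=\int N_q(u)N_q(u+z)\,du$. Its Fourier transform is $\hat\chi(\omega)=\{2\sin(\omega/2)/\omega\}^{2q}$.

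Both $\mathsf A$ and $\mathsf M$ have bounded bandwidth. We have $Ke^{-t/K}x=Kx-tx+O(1/K)$, and $\psi''(g_{\eta^0})\to f_0$ uniformly by Lemma 2(b). Hence, uniformly over all but a bounded number of rows,
$$
\mathsf A_{j,j+d}=f_0(j/K)\chi(-d)+o(1),\qquad\mathsf M_{j,j+d}=f_0(j/K)\,\chi\big((t-t')j/K-d\big)+o(1).
$$
By Poisson summation, the Fourier series in $d$ of the limiting rows at position $x=j/K$ are
$$
\hat{\mathsf A}(x,\omega)=f_0(x)\sum_k\hat\chi(\omega+2\pi k),\qquad\hat{\mathsf M}(x,\omega)=f_0(x)\sum_k\hat\chi(\omega+2\pi k)\,e^{i(\omega+2\pi k)(t-t')x}.
$$

Let $\mathsf P$ be a real polynomial. Each diagonal entry of $\mathsf P(\mathsf A)\mathsf M\mathsf P(\mathsf A)\mathsf M^\top$ involves boundedly many neighbouring rows, and the limiting entries are uniformly continuous in $x$. Consequently
$$
\frac1K\operatorname{tr}\{\mathsf P(\mathsf A)\mathsf M\mathsf P(\mathsf A)\mathsf M^\top\}\to\frac1{2\pi}\int_0^1\!\!\int_0^{2\pi}\mathsf P(\hat{\mathsf A})^2|\hat{\mathsf M}|^2\,d\omega\,dx .
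$$
The spectrum of $\mathsf A$ and the range of $\hat{\mathsf A}$ lie in a fixed compact subinterval of $(0,\infty)$. Let $\mathsf P(z)$ approach $1/z$ uniformly on it. Since $|\hat{\mathsf M}/\hat{\mathsf A}|=|\sum_kw_k(\omega)e^{2\pi ik(t-t')x}|$, the normalised covariance tends to $R(t-t')$.

*Normality.* We use the following theorem of Hall [10, Theorem 1]. Let $H$ be a symmetric kernel, depending on $n$, with $E[H(Y_1,Y_2)\mid Y_1]=0$. Put $H_2(x,y)=EH(x,Y_1)H(y,Y_1)$. If
$$\frac{EH_2(Y_1,Y_2)^2+n^{-1}EH(Y_1,Y_2)^4}{\{EH(Y_1,Y_2)^2\}^2}\to0,$$
then $\sum_{i<l}H(Y_i,Y_l)$, divided by its standard deviation, is asymptotically standard normal. A quantile transformation allows the law of $Y_1$ to depend on $n$.

Any fixed linear combination of the variables $mQ(t_k/K)$ has this form, with $|H|\le C$. By the covariance calculation, $K\,EH^2$ converges. If the limit is zero, the corresponding combination of $K^{-1/2}Q(t_k/K)$ tends to zero in $L^2$.

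Suppose that the limit is positive. By (3.3), the integral operator on $L^2(p)$ with kernel $H$ has norm at most $C/K$. So $EH_2^2\le CK^{-2}EH^2$, while $EH^4\le CEH^2$. Hall's ratio is thus $O(1/K+K/n)$, which tends to zero. The finite-dimensional distributions therefore converge. Tightness follows from Kolmogorov's criterion, because part (a) gives $K^{-1}E\{Q(t/K)-Q(t'/K)\}^2\le C(t-t')^2$.

Finally, part (a) shows that for $t\in(0,1]$,
$$\Big\|Z_n-\frac{Q(t/K)-Q(0)}{t\sqrt K}\Big\|_2\le C\sqrt t.$$
The quotient converges in law to $N\big(0,2\{R(0)-R(t)\}/t^2\big)$. Letting $t\downarrow0$ gives $Z_n\Rightarrow N(0,\sigma_q^2)$. ∎

*Proof of Proposition 3.* (a) Put $\mathcal R(h)=n^{-1}|\ell'(h/n)-n\Lambda'(h/n)-G(0)|$. By (2.5) and Proposition 2(a),
$$E\mathcal R(h)\le C\{\delta_n+(h/m)^{1/2}\},\qquad h\le m.$$
Recall that $\Gamma_n=\gamma_0-G(0)/n$. Let $j_*$ be the least $j\ge0$ with $2^j\ge tm$. Lemma 2(c) and a dyadic decomposition of $[0,tm]$ give
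$$
\Delta_n(t)\le Ct+o(1)+\sum_{j=0}^{j_*}2^{1-j}\int_0^{\min(2^j,tm)}\mathcal R(h)\,dh .
$$
The sum has mean at most $C(\delta_n\log n+m^{-1/2}+\sqrt t)$, which proves (a).

(b) Let $D(s)=\ell(s)-\ell(0)-E\{\ell(s)-\ell(0)\}$ and $v_n=\lambda_n+m^{-1/2}$. Propositions 1 and 2(a) give
$$\|D(s)\|_2\le Cmv_n,\qquad\|D'(s)\|_2\le Cnv_n.$$
Let $D_k$ be the supremum of $|D|$ on $[k/K,(k+1)/K]\cap[0,S]$. Bounding it by $|D(k/K)|$ plus the integral of $|D'|$ gives $\|D_k\|_2\le Cmv_n$.

By Proposition 1(a) and Lemma 2(c), $E\{\ell(s)-\ell(0)\}\le-2c_0ns$ for some $c_0>0$. By Chebyshev's inequality, the probability in (b) is at most
$$
\sum_{k\ge\lfloor t\rfloor}P\{D_k>c_0m\max(k,t)\}\le Cv_n^2(t^{-1}+t^{-2}).\qquad∎
$$

## 3.3 Auxiliary results

*Proof of Lemma 1.* Write $z=\eta-\zeta$. We repeatedly use the integration by parts formula $\langle F\,\nabla\mathcal U_T\rangle=\langle\nabla F\rangle$, which is valid because $\mu_T$ has Gaussian tails.

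(a) Fix $k$ and $\kappa\in(0,1]$. Let $a_j=e^{-\kappa|j-k|}$, and let $az$ be the vector $(a_jz_j)_j$. Then
$$
(az)\cdot\{\nabla U(\eta)-\nabla U(\zeta)\}=n\int_0^1\bar\psi\,g_z\,g_{az},\qquad\bar\psi=\int_0^1\psi''(g_\zeta+ug_z)\,du\in[e^{-M'},e^{M'}].
$$
For a cell $I$, let $a_I$ be any one of the weights $a_j$ with $j\sim I$. On $I$ we have $|g_{az}-a_Ig_z|\le C\kappa a_I\max_{j\sim I}|z_j|$. By (2.2),
$$\int_I\bar\psi\,g_z\,g_{az}\ge(c-C\kappa)\frac{a_I}K\sum_{j\sim I}z_j^2.$$
Fix $\kappa$ small and sum over the cells. This gives $(az)\cdot\{\nabla U(\eta)-\nabla U(\zeta)\}\ge cm\sum_ja_jz_j^2$.

Integration by parts gives $\langle(az)\cdot\nabla\mathcal U_T\rangle=\sum_ja_j\le C$. Since $\nabla\mathcal U_T=\nabla U(\eta)-\nabla U(\zeta)+\nabla V-\xi$, the Cauchy–Schwarz inequality yields
$$
cm\Big\langle\sum_ja_jz_j^2\Big\rangle\le C+C(1+|\xi|_\infty)\Big\langle\sum_ja_jz_j^2\Big\rangle^{1/2}.
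$$
Hence $\langle z_k^2\rangle\le C(1/m+|\xi|_\infty^2/m^2)$ for every $k$, which implies (a).

(b) The centred log moment generating function of $\eta$ is $\Phi(T+v)-\Phi(T)-v\cdot\nabla\Phi(T)$. By (2.4) it is at most $C|v|^2/m$. The maximal inequality for sub-Gaussian variables gives $\langle|\eta-\langle\eta\rangle|_\infty^2\rangle\le C\log n/m$. Combine this with (a).

(c) Since $\psi''$ is Lipschitz, $|\nabla U(\eta)-\nabla U(\zeta)-Az|_\infty\le Cm|z|_\infty^2$. The identity $\langle\nabla\mathcal U_T\rangle=0$ and part (b) give
$$|A\langle z\rangle-\xi|_\infty\le C(m\varepsilon^2+1)\le Cm\varepsilon^2.$$
Pass to the Euclidean norm and use $\|A^{-1}\|\le C/m$.

(d) Let $\Sigma=\nabla^2\Phi(T)$, and take covariances under $\mu_T$. Integration by parts gives $\operatorname{Cov}(\eta,\nabla\mathcal U_T)=\mathrm{Id}$, so
$$\mathrm{Id}-\Sigma A=\operatorname{Cov}(\eta,\nabla\mathcal U_T-A\eta).$$
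We have $\|\nabla^2\mathcal U_T-A\|\le C(m|z|_\infty+1)$. Apply Cauchy–Schwarz and (2.4) to linear functionals of the two arguments, and then use (b). This gives $\|\mathrm{Id}-\Sigma A\|\le C\varepsilon$, and hence $\|\Sigma-A^{-1}\|\le C\varepsilon/m$.

Let $e_y(\eta)=e^{g_\eta(y)}/\langle e^{g_\eta(y)}\rangle$ be the density of $\mu_{T+B(y)}$ with respect to $\mu_T$. The function whose $L^2$ norm we must bound is
$$
y\mapsto v^\top(\Sigma-A^{-1})B(y)+\operatorname{Cov}\{v\cdot\eta,\ e_y-g_\eta(y)\}.
$$
By (2.2), the first term has norm at most $C\varepsilon|v|/(m\sqrt K)$.

For the second term, (2.4) gives
$$\langle e_y^2\rangle=\exp\{\Phi(T+2B(y))-2\Phi(T+B(y))+\Phi(T)\}\le e^{C/m},$$
so $\langle(e_y-1)^2\rangle\le C/m$. Let $\|\varphi\|=1$. The gradient in $\eta$ of $\int\varphi(y)\{e_y-g_\eta(y)\}\,dy$ is $\int\varphi(y)(e_y-1)B(y)\,dy$. By (2.2), its mean square is at most $C/(Km)$. By (2.4), the inner product of $\varphi$ with the second term is therefore at most $C|v|m^{-3/2}K^{-1/2}$. Since $m^{-1/2}\le\varepsilon$, part (d) follows. ∎

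*Proof of Lemma 2.* Let $u_s=(\psi')^{-1}(p_s)$. These functions are uniformly bounded and have uniformly bounded variation. They satisfy $u_s(e^{-s}x)=s+\log p(x)$ on $[0,1]$. Put $\zeta_j^s=u_s(y_j)$.

Let $o_I$ be the oscillation of $u_s$ on the points within distance $q/K$ of the cell $I$. Then $|g_{\zeta^s}-u_s|\le o_I$ on $I$, and $\sum_Io_I\le C$. Strong convexity of $U$ and (2.2) give
$$
|\eta^s-\zeta^s|^2\le\frac{Cn^2}{m^2}\Big|\int B\{\psi'(u_s)-\psi'(g_{\zeta^s})\}\Big|^2\le CK\|g_{\zeta^s}-u_s\|^2\le C\max_Io_I. \tag{3.8}
$$
The right side is bounded, and so is $\sum_j(\zeta^s_{j+1}-\zeta^s_j)^2$. Part (a) follows from (2.2).

For $s=0$, the right side of (3.8) tends to zero, because $p\to f_0$ uniformly and $f_0$ is continuous. This gives the first two claims in (b). By (3.3), $|\dot\tau_s|\le Cn$. Hence $|\eta^s-\eta^0|\le C|\tau_s-\tau_0|/m\le CKs$.

Part (b) and the bound $\|g_{\eta^0}'\|_\infty\le CK$ give
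$$\|g_{\eta^s}(e^{-s}\cdot)-\log p\|_\infty\le CKs+o(1).$$
The first two claims in (c) now follow from (a) and the identities (3.2) and (3.6).

For the last claim, $\sup_u\{vu-\psi(u)\}$ equals $v\log v-v$ when $v\in[e^{-M'},e^{M'}]$, and equals $-e^{-M'}/2$ when $v=0$. Since $\int p_s\log p_s=s+\int p\log p$,
$$
\Lambda(s)\le\int p\log p-1-\tfrac12e^{-M'}(1-e^{-s}).
$$
On the other hand, (3.8) gives
$$
\Lambda(0)\ge\int p\log p-1-C\|g_{\zeta^0}-\log p\|^2=\int p\log p-1-o(1/K).
$$
For any fixed $t_1>0$, these bounds give $\Lambda(s)-\Lambda(0)\le-cs$ when $Ks\ge t_1$. If $t_1$ is small enough, then $\Lambda'(s)\le-\gamma_0/2$ for $Ks\le t_1$, which covers the remaining values of $s$. ∎

*Proof of Lemma 3.* On $\mathcal C$ we have $|\eta|_\infty\le2M+1$, so $\psi(g_\eta)=e^{g_\eta}$. With $v=\int e^{g_\eta}$,
$$
e^{-\mathcal U_{T(s)}(\eta)}=v^ne^{-nv}\prod_{i=1}^nf_{\eta^\circ}(e^{-s}Y_i)\,e^{-V_n(\eta^\circ)}.
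$$
In the coordinates $(\eta^\circ,\log v)$, the Jacobian is constant and $\mathcal C=\mathcal H_n\times[-1,1]$. Integrating out $\log v$ gives the formula for $L$.

Each coordinate of $T(s)$ is a sum of independent variables in $[0,1]$, with total variance $O(m)$. Also $|ET(s)-\tau_s|_\infty\le1$, and $T(s)-\tau_s$ is Lipschitz in $s$ with constant $O(n^2)$. Since $m\varepsilon=(m\log n)^{1/2}$ and $\varepsilon\to0$, Bernstein's inequality on a grid of mesh $n^{-2}$ gives the bound on $P(\Omega_n)$ for large $C_0$.

By Lemma 2(b) and the condition on $M$, there is $r_0>0$ such that $\mathcal C\supset\{|\eta-\eta^0|_\infty\le2r_0\}$. Put
$$\mathcal B=\{|\eta-\eta^s|_\infty\le r_0\},\qquad d=\eta^0-\eta^s,$$
so that $|d|\le CKs$. On $\Omega_n$, Lemma 1(b) gives $\mu_{T(s)}(\mathcal B)\ge1-C\varepsilon^2$. If $Ks$ is below a small constant $t_0$, then $\mathcal B\subset\mathcal C$. This proves (a).

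For every $s$ we have $\mathcal B+d\subset\mathcal C$. By translation and Taylor's formula,
$$
\mu_{T(s)}(\mathcal C)\ge\big\langle\mathbb 1_{\mathcal B}\exp\{-d\cdot\nabla\mathcal U_{T(s)}-Cm|d|^2\}\big\rangle .
$$
Integration by parts gives $\langle(d\cdot\nabla\mathcal U_{T(s)})^2\rangle=\langle d^\top\nabla^2\mathcal U_{T(s)}\,d\rangle\le Cm|d|^2$. For $Ks\le\bar t$, the set $\mathcal B\cap\{d\cdot\nabla\mathcal U_{T(s)}\le m\}$ therefore has measure at least $1/2$. This proves (b). ∎

# 4 Conclusion and Future Work

## 4.1 Conclusion

Under Assumption 1, a log-spline prior gives the exponential limit for the endpoint exactly when its dimension is $o(n^{2/3})$. The threshold is the same for every order $q\ge2$ and every admissible $f_0$. In particular it applies to the uniform density, which the model represents without error, so the failure does not come from approximation bias. It arises because the posterior uses $\theta$ to choose knot positions that fit the noise. Fixing the knots by means of the sample maximum removes the failure.

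## 4.2 Future Work

Three questions are left open. At the critical dimension, on the event $\{\Gamma_n>0\}$, we have found the local shape of the posterior but not its global limit, since a distant mode may still dominate. Above the critical dimension we have shown that the error is of larger order than $1/K_n$, without finding its exact order. Finally, histograms ($q=1$) are not covered. Their marginal likelihood is discontinuous in $\theta$ and the series defining $\sigma_q^2$ diverges, so we expect a lower threshold.
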